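# Reversal Potentials Cannot Be Trained Away: Sharp Limits on Noisy Analog In-Memory Computing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In charge-domain in-memory computing (IMC), synaptic currents depend on the membrane potential. This nonideality acts as a finite reversal potential $E$, and recent experiments suggest that training the physical model removes its cost. We determine how far training can go when each neuron has Gaussian noise of standard deviation $\sigma$. With arbitrary weights, the answer is governed by the ratio $R=E/\sigma$. Networks of depth $L$ and unlimited width compute all Boolean functions of $N$ bits up to the threshold $N=(L-1)R^2/(2\ln2)+O(L\ln(LR))$, and no further. At fixed depth, the largest majority that $S\ge R^{12L}$ neurons can compute has order $R^L\min(R,\sqrt{\ln S})^{L-1}$, which saturates at $R^{2L-1}$. Ideal circuits with the same noise have neither limit. The majority bound covers leakage, bit-line resistance and arbitrary passive dendrites, and a bound polynomial in $R$ holds for nonlinear devices.

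## 1 Introduction

The energy cost of deep learning has made analog IMC an attractive platform for inference. A charge-domain circuit forms a weighted sum by collecting currents on a capacitor. Real current sources have finite output resistance, so the result is only approximately a weighted sum.

Sakemi et al. [1] proposed to accept this behavior and train the circuit equations directly. Their RC-Spike model [2] describes the nonideality by reversal potentials. They found that small reversal potentials cost little accuracy and sometimes improve it. They also observed that a network can evade the nonideality by shrinking its signals, and they added noise to prevent this. The best reversal potential for their CIFAR-10 network was 2.3 without noise and 17.0 at $\sigma=0.04$.

These observations leave open the main question about this design method. Can a nonideal circuit, trained perfectly and made wide enough, do whatever an ideal circuit of comparable depth can do? An error analysis of one weight mapping cannot settle this. A trained network may use enormous conductances, average over many copies of a neuron, or encode signals in rare firing events.

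In this study, we show that the answer is no, and we measure the loss with matching upper and lower bounds. The starting point is that a passive membrane potential is exactly the mean of a random decision list. Noise then allows a neuron to be simulated from a small sample of such lists, whatever its weights.

## 2 Results

We represent a spike at time $t_j\in[0,1]$ by its pulse width $x_j=1-t_j$. An RC-Spike neuron with reversal potentials $\pm E$ accumulates a potential $v$ and outputs $\operatorname{clip}(v+\sigma Z)$, where $Z$ is standard Gaussian. Input bits are supplied together with their complements. A network computes a function if it is correct with probability at least $2/3$ on every input (see Methods section). Throughout,
$$E\ge1,\qquad R=E/\sigma\ge80 .$$

Neither imperfection alone limits what can be computed. For $E=\infty$, scaling up the weights turns noisy neurons into reliable threshold gates. One neuron then computes any majority, and two layers compute any Boolean function. For $\sigma=0$, RC-Spike neurons implement NOR gates of unlimited fan-in, and two layers again suffice.

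### 2.1 Universality has a sharp threshold

Let $N_{\rm univ}(L)$ be the largest $N$ such that every Boolean function of $N$ bits is computed by an RC-Spike network of depth $L$. Width and weights are unrestricted.

**Theorem 1.** *For every $L\ge2$,*
$$N_{\rm univ}(L)=\frac{(L-1)R^2}{2\ln2}+O\big(L\ln(LR)\big),$$
*where the implied constant is absolute.*

A fully inhibited neuron still fires with probability about $e^{-R^2/2}$. The next layer can therefore collect about $e^{R^2/2}$ alternatives before false spikes dominate its conductance. Theorem 1 shows that no combination of excitation, inhibition and spike timing improves this exponent.

The constant has a physical reading. Suppose that the noise is the thermal noise of the membrane capacitor, so that $\sigma^2=k_BT/C_{\rm m}$ in physical units. The leading term becomes
$$(L-1)\,\frac{C_{\rm m}E^2/2}{k_BT\ln2}.$$
Each hidden layer adds one input bit for every $k_BT\ln2$ of energy that one capacitor would store at the reversal potential.

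### 2.2 Width helps only up to a ceiling

The limit also affects the operation for which crossbars are built: finding the sign of a sum. Let $N_{\rm maj}(L,S)$ be the largest odd $N$ for which an RC-Spike network of depth $L$ with at most $S$ neurons computes the majority of $N$ bits.

**Theorem 2.** *For $L\ge1$ and $R^{12L}\le S\le\infty$,*
$$N_{\rm maj}(L,S)=\Theta_L\!\left(R^L\min\big(R,\sqrt{\ln S}\big)^{L-1}\right).$$
*In particular, $N_{\rm maj}(L,\infty)=\Theta_L(R^{2L-1})$. The upper bound holds for all networks of passive neurons, and for parity as well as majority.*

Each layer supplies a gain of order $R$. A hidden layer gains a further factor $h$ by operating $h$ standard deviations below the point where it fires. This costs $e^{\Theta(h^2)}$ neurons, and the reversal potential prevents $h$ from exceeding $R$. Additional depth restores the missing gain geometrically, whereas additional width eventually restores none.

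**Corollary 1.** *If $\ln N\le R\le(\ln N)^{O(1)}$, then RC-Spike networks of constant depth and polynomial size compute exactly the functions in nonuniform $\mathsf{AC}^0$.*

Here $\mathsf{AC}^0$ is the class computed by AND/OR/NOT circuits of constant depth and polynomial size. Ideal networks with the same noise simulate the strictly larger threshold class $\mathsf{TC}^0$.

### 2.3 The ceiling persists for nonlinear devices

We finally allow nonlinear current–voltage curves with finite output resistance. This model also covers noise that is added to the spike after clipping.

**Theorem 3.** *For every $L$ there is a constant $C_L$ such that a depth-$L$ network of nonlinear neurons, of any width, computes the majority of $N$ bits only if $N\le R^{C_L}$.*

## 3 Conclusion

We have found the universality threshold and the optimal trade-off between depth, width and noise for RC-Spike networks. Reversal potentials can be useful on a given task, but together with noise they impose limits that no training method removes.

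Earlier analyses of analog hardware bound the accuracy of a prescribed dot product [3] or follow noise through a given network [4]. Information contraction bounds the number of noisy binary neurons from below [5], and noise restricts recurrent analog networks to regular languages [6]. The closest conclusion to Theorem 1 is that of Rauchwerger, Jegelka and Levie [7]. They prove by compression that noiseless ReLU networks with weights of order 1/width are not universal at fixed depth. Our weights are unrestricted, and we locate the threshold with its leading constant.

The upper bound in Theorem 2 uses Håstad's method of random restrictions [8]. Kumar [9] extended this method to gates that are constant outside a Hamming ball. Li, Reichman, Williams and Wu [10] used restrictions to prove polynomial size lower bounds for noiseless sigmoid networks. Our new ingredient is Lemma 5, a switching lemma for noisy physical neurons.

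Several other tools are classical. Lemma 1 is a Feynman–Kac argument, and path representations of dendrites appear in [11]. Lemma 3 is a variant of a Bernoulli factory [12] that uses Poisson rejection as in [13]. Lemma 4 is a standard switching lemma, proved by Razborov's encoding [14]. The sampling step in Lemma 5 follows an idea of Clarkson [15]. The constructions use von Neumann's bundles [16] and probability amplification in the manner of Valiant [17].

The results concern worst-case Boolean tasks. At $R=100$, the leading term of Theorem 1 is about 7,200 bits per hidden layer, and our bounds do not conflict with the benchmarks in [1]. We assume independent Gaussian noise and two-phase operation, so event-driven time-to-first-spike networks are not covered. The optimal exponent in Theorem 3 remains open.

## 4 Methods

### 4.1 Neuron models

Let $\theta$ be the Heaviside function and $\operatorname{clip}(y)=\min(1,\max(0,y))$. An **RC-Spike neuron** with real weights $w_j$ obeys
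$$\frac{dv}{dt}=\sum_j a_j\,\theta(t-t_j)(E_j-v),\qquad v(0)=0,\tag{1}$$
with conductances $a_j=|w_j|/E$ and $E_j=E\operatorname{sgn}w_j$. We write $V(x)=v(1)$. The output pulse width is $\operatorname{clip}(V(x)+\sigma Z)$. Thus the firing time is perturbed and then confined to the firing window.

A **passive neuron** has finitely many compartments $c$, with
$$\frac{dv_c}{dt}=\sum_{c'}\kappa_{cc'}(v_{c'}-v_c)+\sum_{s\text{ at }c}a_s\,\theta(t-t_{j(s)})(E_s-v_c),\qquad v_c(0)=0.\tag{2}$$
Here $\kappa_{cc'},a_s\ge0$ and $|E_s|\le E$, and synapse $s$ is driven by input $j(s)$. We take $V(x)=v_1(1)$ and form the output as before. This model includes Eq. (1), unequal reversal potentials, leakage, and a resistive bit line modeled as an RC ladder.

A **nonlinear neuron** replaces $E_j-v$ in Eq. (1) by a Lipschitz function $I_j(v)$. We assume that $v$ stays in an interval containing $0$ on which $|I_j|\le2E$ and $I_j(v)+v$ is nonincreasing. That interval has length at most $4E$. The output is $\operatorname{clip}(\chi(V(x))+\sigma Z)$, where $\chi$ is 1-Lipschitz and $\chi(0)=0$. Taking $I_j(v)=E_j-v$ and $\chi=\operatorname{clip}$ gives the RC-Spike neuron with noise added after clipping.

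### 4.2 Networks

An input $\xi\in\{0,1\}^N$ is presented as the $2N$ pulse widths $\xi_j$ and $1-\xi_j$. Each neuron receives the preceding layer and a bias pulse of width 1. The noises of different neurons are independent. Layer $L$ consists of one neuron, and the network accepts when its output lies in a prescribed Borel set. We write $F(\xi)$ for the acceptance probability. The network computes $f$ if $|F(\xi)-f(\xi)|\le1/3$ for all $\xi$.

## Appendix A. Proofs

We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density, and $c,C$ for positive absolute constants. Distances between distributions are in total variation. The output distribution of a neuron on input $x$ is $P_x$.

### A.1 Neurons as random decision lists

**Definition 1** (List). A *list* $D$ is a finite sequence of labeled tests "$x_j>u$", with $0<u<1$ and no index $j$ repeated. Its value $D(x)$ is the label of the first successful test, or a default label if all tests fail.

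The *race* of a single-compartment neuron draws independent exponential variables $u_j$ of rates $a_j$. It lists the tests $x_j>u_j$ with $u_j<1$ in increasing order of $u_j$.

**Lemma 1.** *Every passive or nonlinear neuron has a distribution $\mu$ on lists such that, for all $x,x'$,*
$$|V(x)-V(x')|\le6E\,\mu\{D(x)\ne D(x')\}.\tag{3}$$
*For a passive neuron, the labels are bits and*
$$V(x)=E\,(2U(x)-1),\qquad U(x)=\mathbb E_\mu D(x).\tag{4}$$
*For RC-Spike and nonlinear neurons, the tests are those of the race.*

**Proof:** For a passive neuron, let a particle move backward in time, jumping from $c$ to $c'$ at rate $\kappa_{cc'}$. While it is at $c$, each synapse $s$ at $c$ rings at rate $a_s$. This process does not depend on $x$. Call a ring of $s$ at time $1-u$ open if $x_{j(s)}>u$.

Start the particle at $c$ at time $t$. Let $W_c(t)$ be the expected value of $E_s$ at the first open ring, counting zero if the particle reaches time 0 without one. Conditioning on the first short time interval shows that $W$ solves Eq. (2). Hence $V(x)=W_1(1)$.

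Start at compartment 1 at time 1, and list the rings in the order encountered. Label a ring of $s$ by 1 with probability $(1+E_s/E)/2$, and use a fair bit as the default. If a test on $x_j$ fails, all later tests on $x_j$ fail, so repeated indices can be deleted. This proves Eq. (4), which implies Eq. (3).

For a nonlinear neuron, give all tests of the race and the default distinct labels. Let $\Delta(t)$ be the absolute difference of the potentials under $x$ and $x'$. Let $f_1(t)$ be the sum of $a_j$ over synapses open under exactly one input, and $f_2(t)$ the sum over those open under both. Since $\Delta\le4E$, almost everywhere
$$\Delta'\le-f_2\Delta+2Ef_1\le-(f_1+f_2)\Delta+6Ef_1 .$$
Thus
$$\Delta(1)\le6E\int_0^1f_1(t)\,e^{-\int_t^1(f_1+f_2)}\,dt .$$
The integral is the probability that the first test passed by either input is passed by exactly one. This proves Eq. (3). $\square$

Gaussians of variance $\sigma^2$ whose means differ by $y$ are within distance $|y|/(\sigma\sqrt{2\pi})$. Therefore
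$$\|P_x-P_{x'}\|\le3R\,\mu\{D(x)\ne D(x')\}.\tag{5}$$

For the constructions, consider an RC-Spike neuron with an excitatory bias of conductance $b$ and otherwise inhibitory synapses. Put $A(u)=\sum_ja_j\min(x_j,u)$, summed over the inhibitory synapses. The bias wins the race with probability $b\int_0^1e^{-bu-A(u)}du$, and no test succeeds with probability $e^{-b-A(1)}$. Hence
$$V=E\,\Psi_b(A),\qquad \Psi_b(A)=2b\int_0^1e^{-bu-A(u)}du+e^{-b-A(1)}-1.\tag{6}$$
Exchanging excitation and inhibition changes the sign of $V$.

**Definition 2** (Cutoff). A list *overruns* $m$ if it has more than $m$ tests and the first $m$ fail. A network has *cutoff* $(m,\tau)$ if, for every input and every neuron above layer 1, an independent list from that neuron's $\mu$ overruns $m$ on the preceding layer's outputs with probability at most $\tau$.

**Lemma 2.** *Let $d\ge1$.*

*(a) A network with at most $S$ neurons has cutoff $(S,0)$.*

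*(b) Every network has cutoff $(\lceil d/\Phi(-5R)\rceil,\,e^{-d})$.*

*(c) Every RC-Spike network has a cutoff $(m,2e^{-d})$ with $m\le CdR^3e^{R^2/2}$.*

**Proof:** Part (a) holds because indices are not repeated. For the other parts, condition on the inputs to the preceding layer, so that its outputs are independent. Each output equals 1 with probability at least $\Phi(-(4E+1)/\sigma)\ge\Phi(-5R)$, and it then passes any test. This gives (b).

For (c), call a test *early* if $u_j<R^{-2}$. Since $\sigma\ge1/R$ and all potentials are at least $-E$, an early test succeeds with probability at least
$$\pi_0=\Phi(-R-1/R)\ge ce^{-R^2/2}/R .$$
Put $m=\lceil6R^2d/\pi_0\rceil$, and let $M$ be the expected length of the race. If $M\le m/6$, the Chernoff bound shows that the length exceeds $m$ with probability at most $2^{-m}\le e^{-d}$.

Suppose that $M>m/6$. By concavity of $u\mapsto1-e^{-a_ju}$, the expected number of early tests is at least $M/R^2$. By independence, no early test succeeds with probability at most $e^{-\pi_0M/R^2}\le e^{-d}$. An overrun implies either this event, or that the first $m$ tests are early and fail. The latter has probability at most $(1-\pi_0)^m\le e^{-d}$. $\square$

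**Lemma 3** (Gaussian from coins). *There is an absolute constant $C_*\ge1$ with the following property. Given $\eta>0$ and independent coins of unknown mean $U$, one can sample $\eta U+Z$ exactly. For every $d\ge1$, more than $C_*(\eta^2+d)$ coins are used with probability at most $e^{-d}$.*

**Proof:** We first sample $w+Z$ from coins of mean $w$. Draw $z$ from the density $\varphi(z)e^{|z|}/K_0$, whose normalizing constant satisfies $K_0<3$. Accept it with probability $\exp(wz-|z|-w^2/2)$, by imposing the following independent requirements.

- If $z\ge0$, a Poisson$(z)$ number of coins must all show 1.
- If $z<0$, a Poisson$(|z|)$ number of coins must all show 0, and an auxiliary event of probability $e^{-|z|}$ must occur.
- In both cases, none of a Poisson$(1/2)$ number of pairs of coins may show two ones.

The accepted subdensity is $\varphi(z-w)/K_0$, so repeating until acceptance gives $w+Z$.

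The number of trials is geometric, and the number of coins per trial has a finite moment generating function independent of $w$. If the total number $T$ of coins exceeds $y$, then either there are more than $c'y$ trials, or the first $\lfloor c'y\rfloor$ trials use more than $y$ coins. For small $c'$, both events have probability exponentially small in $y$. Hence $\mathbb Ee^{cT}\le2$.

For general $\eta$, put $r=\lceil\eta^2\rceil$ and thin the coins to mean $w=\eta U/\sqrt r$. Add $r$ independent samples of $w+Z$ and divide by $\sqrt r$. More than $y$ coins are used with probability at most $2^re^{-cy}$. $\square$

### A.2 The universality threshold

**Proof of Theorem 1 (upper bound):** Let $d=\lceil CL(R^2+\ln L)\rceil$ and $q=\lceil C_*(4R^2+d)\rceil$, and take $m$ from Lemma 2(c). For large $C$,
$$2(qm)^{L-1}(1+2q)e^{-d}\le1/15 .$$

Give every neuron an independent infinite sequence of lists from its $\mu$. Given the preceding layer, their values are independent coins of mean $U$. By Eq. (4), Lemma 3 with $\eta=2R$ simulates the neuron exactly.

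Sort the first $q$ coins and then apply an independent uniform permutation, which does not change their distribution. With all auxiliary randomness fixed, the neuron's output is now a function of the *number* of ones among these coins, whenever at most $q$ coins are used. Define this function arbitrarily for the remaining counts. A test on that output becomes a subset of $\{0,\dots,q\}$.

Unfold the network into a formula from the output downward. At each node keep $q$ lists, and above layer 1 cut each list after $m$ tests. There are at most $2(qm)^{L-1}$ nodes. The neuron occupying a node depends only on lists in higher layers. Hence that node needs more than $q$ coins or has an overrun with probability at most $(1+2q)e^{-d}$. If the network computes $f$, the random formula is therefore correct on each input with probability at least $2/3-1/15=3/5$. By Hoeffding's inequality and a union bound, $f$ is the majority of $CN$ such formulas.

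Pad lists above layer 1 with tests that always fail, so that the formula has a fixed shape. A node is described by $O(q)$ bits of subsets and labels. A node in layer 1 also needs its $q$ lists of input literals, which take $O(qN^2)$ bits. If all $2^{2^N}$ functions are computable, then
$$2^N\le CqN^3(qm)^{L-1}.$$
Since $\ln(qm)\le R^2/2+O(\ln(LR))$, the upper bound follows. $\square$

**Proof of Theorem 1 (lower bound):** Put $K=\lfloor e^{R^2/2}/(2R^5)\rfloor$. It suffices to compute every $f$ when $2^N\le K^{L-1}$.

A *bundle* consists of $n$ neurons with identical weights. Call it *on* if $V\ge E/2$, and *off* if $V\le-E(1-R^{-2})$. A neuron that is on has pulse width at least $1/2$ with probability at least $1/2$. A neuron that is off has positive pulse width with probability at most $\Phi(-R+1/R)\le\frac e2e^{-R^2/2}$. We use finitely many bundles. For large $n$, the following therefore holds for all of them with probability at least $0.99$:

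- in a bundle that is on, at least $n/3$ pulse widths are at least $1/2$;
- in a bundle that is off, at most $2ne^{-R^2/2}$ pulse widths are positive.

Layer 1 has a bundle for each $z\in f^{-1}(1)$. Its neurons have an excitatory bias of conductance 1, and inhibitory synapses from the $N$ input lines that vanish at $z$. If $\xi=z$, then $V=E(1-1/e)$ and the bundle is on. Otherwise it is off, provided the inhibitory conductances are large enough.

Each higher bundle receives at most $K$ bundles, through excitatory conductances $R^2/n$, and has an inhibitory bias $b=3\ln R$. If all its children are off, then $A(1)\le2KR^2e^{-R^2/2}\le R^{-3}$. By Eq. (6),
$$-V/E\ge e^{-A(1)}(2-e^{-b})-1\ge1-3R^{-3},$$
so the bundle is off.

If some child is on, the open excitatory conductance is at least $R^2/3$ for $u<1/2$. Excitation wins the race with probability at least $1-3b/R^2-e^{-R^2/6}\ge3/4$, so the bundle is on.

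A tree of $L-1$ such layers thus computes the OR of up to $K^{L-1}$ first-layer bundles. At the root, use a single neuron and accept when its output is positive. $\square$

**Proof of Corollary 1:** Use the simulation from the upper bound with $d=\ln S+3$, without cutting or unfolding. It gives a random circuit that is correct with probability at least $3/5$. Its components are decision lists and symmetric functions of polylogarithmically many bits, and the latter lie in $\mathsf{AC}^0$ [18]. Among suitable $CN$ samples of this circuit, at least 55% are correct on every input. Majorities with a constant relative margin can be decided in $\mathsf{AC}^0$ [19], so the function lies in $\mathsf{AC}^0$.

Conversely, write an $\mathsf{AC}^0$ circuit as a layered NOR circuit on literals. Represent false by pulse width 0, and true by pulse width at least $1/4$. Use an excitatory bias of conductance 1 and sufficiently strong inhibition. Then $V\ge E/2$ if all inputs are false, and $V\le-E/2$ otherwise. A gate fails with probability at most $\Phi(-R/4)$, which is superpolynomially small. $\square$

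### A.3 A switching lemma for noisy neurons

**Definition 3** (Restrictions and $k$-lists). A *$p$-restriction* $\rho$ independently leaves each Boolean variable free with probability $p$, and otherwise fixes it to a fair bit. We identify restrictions and leaves of decision trees with subcubes. A *$k$-list* is a decision list whose tests, called terms, are conjunctions of at most $k$ literals. Its last term is empty. A list applied to the outputs of depth-$k$ decision trees is a $k$-list.

The *canonical tree* of $D_1,\dots,D_q$ under $\rho$ processes the lists in order. It finds the first term of the current list that is not yet falsified. If this term is satisfied, it moves to the next list. Otherwise it queries all unassigned variables of the term and repeats.

**Lemma 4.** *For an integer $d\ge1$, the canonical tree of $q$ $k$-lists under a $p$-restriction has depth at least $d$ with probability at most $(44pk(1+q/d))^d$.*

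**Proof:** We may assume $p\le1/2$. For each such $\rho$, choose a path and keep its first $d$ queries. They form blocks $B_1,\dots,B_r$, arising from terms $T_1,\dots,T_r$. Let $\alpha_i$ be the answers on $B_i$, and let $\gamma_i$ be the assignment to $B_i$ that agrees with $T_i$.

Encode $\rho$ by $\rho^*=\rho\gamma_1\cdots\gamma_r$ and a record. For each query, the record gives the index of its list, its position in its term, its answer, and whether it ends a block. List indices are nondecreasing, so there are at most $\binom{q+d-1}{d}(4k)^d$ records.

Under $\rho\alpha_1\cdots\alpha_{i-1}\gamma_i\cdots\gamma_r$, the term $T_i$ is the first unfalsified term of its list. The record then identifies $B_i$ and $\alpha_i$. We recover all blocks in turn, and hence $\rho$. Finally, $\Pr(\rho)\le(4p)^d\Pr(\rho^*)$ and $\binom{q+d-1}{d}\le(e(1+q/d))^d$. Summing over $\rho^*$ and the records proves the bound. $\square$

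**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\mu$ be a distribution on $k$-lists, $d\ge1$ an integer, $0<\lambda\le1$, and $p=c_0\lambda/k$. There is a function $\beta(\rho)\ge0$, with mean at most $e^{-d}$ over $p$-restrictions, such that the following holds for every $\rho$.*

*(a) Call a subcube $Q$ narrow if $\nu(Q):=\mu\{D\text{ is not constant on }Q\}\le\lambda$. There is a random decision tree on $\rho$ of depth at most $d$ in which each $\xi\in\rho$ reaches a narrow leaf with probability at least $1-\beta(\rho)-e^{-d}$.*

*(b) Suppose that the labels are bits and $\lambda\le\sqrt d/R$, and put $U(\xi)=\mathbb E_\mu D(\xi)$. There is a random real-valued decision tree of depth at most $d$ whose output at each $\xi\in\rho$ is within distance $\beta(\rho)+3e^{-d}$ of $2RU(\xi)+Z$.*

**Proof:** Put $n=\lceil5C_*d\rceil$, $q_1=\lceil4d/\lambda\rceil$ and $q_2=\lceil4n/\lambda\rceil$. Draw $q_1+q_2=O(d/\lambda)$ independent lists. Let $\beta(\rho)$ be the probability that their canonical tree has depth at least $d$. For small $c_0$, Lemma 4 gives $\mathbb E\beta\le e^{-d}$. Both of our trees are initial parts of the canonical tree, cut at depth $d$. We use the Chernoff bound in the following form: a binomial variable of mean at least $4y$ is below $y$ with probability at most $e^{-y}$.

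(a) Evaluate the first $q_1$ lists. Fix $\xi$, and let $Q_i$ be the subcube reached after $i$ lists in the uncut tree. The numbers $\nu(Q_i)$ are nonincreasing. Given the past, the next list is nonconstant on $Q_i$ with probability $\nu(Q_i)$, and it then causes a query. Hence the probability that $\nu(Q_{q_1})>\lambda$ and fewer than $d$ queries occur is at most
$$\Pr(\operatorname{Bin}(q_1,\lambda)<d)\le e^{-d}.$$

(b) Suppose that $Q=Q_{q_1}$ is narrow, and evaluate the remaining $q_2$ lists. Mark every list that is nonconstant on $Q$. Mark each of the others independently, with the probability that makes the overall marking probability exactly $\lambda$. A marked list supplies the coin $D(\xi)$ if it is nonconstant on $Q$, and the coin 0 otherwise. These coins are independent with mean
$$\frac{U(\xi)-U_Q}{\lambda},\qquad U_Q=\mu\{D\equiv1\text{ on }Q\}.$$
Apply Lemma 3 with $\eta=2R\lambda\le2\sqrt d$, and add $2RU_Q$. With an unlimited supply of coins, this would give $2RU(\xi)+Z$ exactly. Fewer than $n$ coins are available with probability at most $e^{-d}$, and more than $n$ are needed with probability at most $e^{-d}$.

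Output 0 on any failure. Together with (a) and the cut at depth $d$, the total error is at most $\beta(\rho)+3e^{-d}$. Once the lists and auxiliary randomness are fixed, the output depends only on the leaf reached. $\square$

The next lemma sums these errors without a union bound over the whole network.

**Lemma 6.** *A network with cutoff $(m,\tau)$ has weights $\omega_i\ge0$ on its neurons, with $\sum_i\omega_i\le(3Rm)^L$, such that the following holds for every input $Y^{(0)}$. Let $Y^{(1)},\dots,Y^{(L)}$ be generated in order. Suppose that, given the past, the coordinates of $Y^{(l)}$ are independent, and coordinate $i$ is within distance $\varepsilon_i$ of the output of neuron $i$ on input $Y^{(l-1)}$. Then $Y^{(L)}$ is within distance $\sum_i\omega_i(\mathbb E\varepsilon_i+3R\tau)$ of the true output.*

**Proof:** Couple the simulated and true outputs layer by layer, using independent maximal couplings. Let $e_i$ be the probability that they disagree at neuron $i$. A list takes the same value on the two preceding layers unless it overruns on the true layer, or one of its first $m$ tested neurons disagrees. By Eq. (5),
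$$e_i\le\mathbb E\varepsilon_i+3R\tau+3R\sum_j\pi_{ij}e_j,$$
where $\pi_{ij}$ is the probability that $j$ occurs among the first $m$ tests of neuron $i$. Set $\omega=1$ at the output and $\omega_j=3R\sum_i\omega_i\pi_{ij}$ below it. Iterating the inequality gives the error bound. Since $\sum_j\pi_{ij}\le m$, layer $l$ has total weight at most $(3Rm)^{L-l}$. $\square$

Let $s=\min(\ln S,R^2)$, where $R\le S\le\infty$. Parts (a) and (b) of Lemma 2 give a cutoff $(m,e^{-d})$ with $\ln m\le Cs+\ln d$. For any $\delta\in(0,1)$ we can therefore choose an integer $d$ such that
$$d=O_L\big(s+\ln(1/\delta)\big),\qquad(3Rm)^L(4+3R)e^{-d}\le\delta.\tag{7}$$

### A.4 The largest computable majority

**Proof of Theorem 2 (upper bound):** Suppose that a network of passive neurons computes majority or parity on $N$ bits. Choose $d$ by Eq. (7) with $\delta=1/(50N)$, and put $\lambda=\min(1,\sqrt d/R)$.

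Apply $L-1$ successive independent restrictions. The first has rate $c_0\lambda$, and the others have rate $c_0\lambda/d$. After the $l$th restriction, use Eq. (4) and Lemma 5(b) to replace each neuron of layer $l$ by a random tree of depth at most $d$. These trees are drawn independently, given the trees of the preceding layer. Keep the output neuron unchanged.

Let $p$ be the product of the rates. The inputs to the output neuron are trees of depth at most $k$, where $k=d$, or $k=1$ if $L=1$. In both cases,
$$k/p=\big(d/(c_0\lambda)\big)^{L-1}.$$

For a fixed sequence of restrictions with composition $\rho$, let $\widetilde F$ be the acceptance probability of this simulation. Neither the error bounds of Lemma 5 nor the weights of Lemma 6 depend on $\xi$. Hence
$$\mathbb E\max_{\xi\in\rho}|F(\xi)-\widetilde F(\xi)|\le\frac1{50N}.$$

Assume that $pN\ge8$. By Chebyshev's inequality, $n\ge pN/2$ variables remain free with probability at least $1/2$. Given the free set, exactly $\lfloor(N-n)/2\rfloor$ fixed bits equal 1 with probability at least $1/(2N)$. Some sequence of restrictions therefore has both properties and satisfies $\max|F-\widetilde F|\le1/12$.

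Choose a uniformly random edge $(\xi,\xi')$ of this subcube between Hamming weights $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$. Majority and parity both change along every such edge, so $|\widetilde F(\xi)-\widetilde F(\xi')|\ge1/6$.

A $k$-list changes along the edge only if the flipped variable occurs in the first satisfied term at $\xi$ or at $\xi'$. Given either endpoint, that variable is uniform among at least $n/2$ candidates. The list thus changes with probability at most $4k/n$. Averaging Eq. (5) over the trees and the edge gives $1/6\le12Rk/n$. Consequently,
$$N\le\frac{144Rk}{p}=144R\left(\frac{\max(d,R\sqrt d)}{c_0}\right)^{L-1}.\tag{8}$$
This also holds when $pN<8$.

Since $d=O_L(s+\ln N)$ and $s\ge\ln R$, taking logarithms in Eq. (8) gives $\ln N=O_L(s)$. Thus $d=O_L(s)$. Because $s\le R^2$, Eq. (8) becomes $N=O_L\big(R(R\sqrt s)^{L-1}\big)$. $\square$

**Proof of Theorem 2 (lower bound):** Put $h=\min(R/5,\sqrt{(\ln S)/8})$, so that $h\ge2$. We compute majority for every odd
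$$N\le\frac R{20}\left(\frac{Rh}{80}\right)^{L-1}.$$
Every hidden layer is one bundle of $n=\lceil(30L)^2R^{4L}e^{4h^2}\rceil$ neurons. The total size is at most $R^{6L}e^{4h^2}\le S$. Each neuron has an excitatory bias and equal inhibitory conductances, so Eq. (6) applies.

Let $A_*$ be a nonnegative nondecreasing function with $A_*(1)=1/4$. Then
$$\Psi_0(A_*)=e^{-1/4}-1<-\tfrac15,\qquad\Psi_1(A_*)\ge e^{-1/4}(2-e^{-1})-1>0 .$$
We can therefore choose $b\in[0,1]$ to place the operating point $E\Psi_b(A_*)$ at $-\sigma h$ in hidden layers, and at 0 in layer $L$.

The functional $\Psi_b$ is decreasing. Its term $e^{-b-A(1)}$ shows that, for $0\le\varepsilon\le1$,
$$\Psi_b((1+\varepsilon)A_*)\le\Psi_b(A_*)-\frac\varepsilon{20},\qquad\Psi_b((1-\varepsilon)A_*)\ge\Psi_b(A_*)+\frac\varepsilon{20}.\tag{9}$$

Put $\delta_l=(Rh/80)^{l-L}$. We show that, with probability at least $0.9$, the potential of each layer $l$ lies at least $\sigma\delta_l$ from its operating point. The side is determined by the majority and alternates with $l$.

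In layer 1, connect the uncomplemented inputs with conductance $1/(2N)$ and take $A_*(u)=u/4$. Equation (9) with $\varepsilon=1/N$ gives a displacement of at least $\sigma R/(20N)\ge\sigma\delta_1$.

For later layers, define
$$g_v(u)=\mathbb E\min\big(\operatorname{clip}(v+\sigma Z),u\big)=\int_0^u\Phi\!\left(\frac{v-y}\sigma\right)dy,\qquad g_*=g_{-\sigma h}(1).$$
Integrating over $y\le1/R\le\sigma$ gives $g_*\ge\Phi(-h-1)/R\ge e^{-2h^2}/(3R)$. Use conductance $a=1/(4ng_*)$ and $A_*=g_{-\sigma h}/(4g_*)$.

For $l<L$ we have $h\delta_l\le1$. Since $(\ln\Phi)'(y)\ge|y|$ for $y\le0$,
$$g_{-\sigma h+\sigma\delta_l}\ge(1+h\delta_l/2)\,g_{-\sigma h},\qquad g_{-\sigma h-\sigma\delta_l}\le(1-h\delta_l/2)\,g_{-\sigma h}.$$
By monotonicity, it suffices to consider a displacement of exactly $\pm\sigma\delta_l$ in layer $l$. By Eq. (9), $E\Psi_b(\mathbb EA)$ is then displaced in the opposite direction by at least $\sigma Rh\delta_l/40=2\sigma\delta_{l+1}$.

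Each $A(u)$ has standard deviation at most $a\sqrt n$, so Eq. (6) gives $\mathbb E|\Psi_b(A)-\Psi_b(\mathbb EA)|\le3a\sqrt n$. By Markov's inequality, the fluctuation of the potential exceeds $\sigma\delta_{l+1}$ with probability at most
$$\frac R{g_*\sqrt n\,\delta_{l+1}}\le\frac{3R^{2L}e^{2h^2}}{\sqrt n}\le\frac1{10L}.$$
This completes the induction. Since $\delta_L=1$, testing whether the final pulse width is positive determines the majority with probability at least $\Phi(1)-0.1>2/3$. $\square$

### A.5 Nonlinear devices

**Proof of Theorem 3:** For $|w|\le4E$, the distribution of $\operatorname{clip}(w+\sigma Z)$ consists of a density on $(0,1)$ and two atoms. Their logarithmic derivatives in $w$ have magnitude at most $6R/\sigma$, by the bound $\varphi(y)/\Phi(y)\le1+|y|$. With Eq. (3), this gives
$$\left|\ln\frac{dP_x}{dP_{x'}}\right|\le36R^2\,\mu\{D(x)\ne D(x')\}.\tag{10}$$

Let $\operatorname{osc}_\rho F$ be the maximum of $F$ on $\rho$ minus its minimum. We prove the following claim by induction on $L$.

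*There is a constant $B_L$ with the following property. If the input pulse widths of a depth-$L$ network are decision trees of depth at most $k\ge1$ in Boolean variables, $0<\delta<1$, and $p\le(\delta/(Rk))^{B_L}$, then $\mathbb E\operatorname{osc}_\rho F\le\delta$ over $p$-restrictions.*

For $L=1$, Eq. (5) and Lemma 4 with $q=d=1$ give $\mathbb E\operatorname{osc}_\rho F\le264Rpk$.

For $L>1$, choose $d$ by Eq. (7) with $s=R^2$ and error $\delta/4$. Let $p'$ be the rate that the claim provides for depth $L-1$, tree depth $d+1$ and error $\delta/2$. Put $\lambda=p'/(144R^2)$, and apply a restriction $\rho_1$ of rate $c_0\lambda/k$.

For each first-layer neuron $i$, draw an independent tree from Lemma 5(a). In each leaf $Q$, choose a point $\xi_Q$ and draw independent samples $Y_Q^0,Y_Q^1$ from $P_{\xi_Q}$. Extend the tree to query a new Boolean variable $b_i$ and output $Y_Q^{b_i}$. Let $G(\xi,b)$ be the acceptance probability of the remaining $L-1$ layers when they receive these extended trees.

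Suppose that $\xi$ reaches a narrow leaf $Q$. By Eq. (10), $dP_\xi/dP_{\xi_Q}=1+\psi$ with $|\psi|\le e^{p'/4}-1\le p'/2$. Choose $b_i=1$ with probability
$$\tfrac12\big(1+\psi(Y_Q^1)-\psi(Y_Q^0)\big).$$
Since $\psi$ has mean zero under $P_{\xi_Q}$, the selected sample has density $1+\psi$ with respect to $P_{\xi_Q}$. Its distribution is thus exactly $P_\xi$. At other leaves, choose $b_i$ fairly. Make these choices independently for different $i$.

Let $\widetilde F(\xi)$ be the resulting mean of $G(\xi,b)$ over the trees and $b$. Lemma 6 gives
$$\mathbb E\max_{\xi\in\rho_1}|F(\xi)-\widetilde F(\xi)|\le\delta/4 .$$

Each $b_i$ takes each value with probability at least $(1-p')/2$. We can therefore generate $b$ by drawing a $p'$-restriction $\rho_b$, independent of $\xi$ and of the trees, and filling its free coordinates in a way that depends on them. Apply a further $p'$-restriction $\rho_2$ to the free coordinates of $\xi$. By the induction hypothesis,
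$$\mathbb E\operatorname{osc}_{\rho_1\rho_2}\widetilde F\le\mathbb E\operatorname{osc}_{(\rho_2,\rho_b)}G\le\delta/2 .$$
Hence $\mathbb E\operatorname{osc}_{\rho_1\rho_2}F\le\delta$. The total rate is $c_0p'^2/(144R^2k)$, which is at least $(\delta/(Rk))^{B_L}$ for a suitable $B_L$. Further restriction cannot increase the oscillation, so the claim follows.

Finally, take $k=1$, $\delta=1/10$ and $p=(10R)^{-B_L}$, and suppose that $N>16/p^2$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $pN/2>2\sqrt N$ free variables, while the numbers of fixed ones and zeros differ by at most $2\sqrt N$. Majority is then nonconstant on $\rho$. A network computing it would have $\mathbb E\operatorname{osc}_\rho F\ge1/6$, a contradiction. Therefore $N\le16(10R)^{2B_L}\le R^{C_L}$. $\square$
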